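# The Generalized Minimum Branch Vertices Polytope: Short Proofs of the Dimension Formula and of a Corrected Facet Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carrabs, Cerulli, D'Ambrosio and Laureana computed the dimension of the Generalized Minimum Branch Vertices polytope under two connectivity assumptions, and stated conditions under which two classes of degree inequalities define facets. We give a short, self-contained treatment of these results. The dimension formula is proved as stated. The two facet statements are false as printed, as an example with eight clusters shows. In their place we prove a necessary and sufficient condition, which covers every instance in which they are true. It uses only hypotheses of the original statements: the connectivity assumptions hold with and without the vertex whose degree is bounded, and the chosen neighbours of that vertex include three whole clusters.

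**Keywords** Clustered graph · Spanning tree · Branch vertices · Facets

**Mathematics Subject Classification** 90C10 · 90C35 · 90C57

## 1 Introduction

This paper concerns the polytope of the *Generalized Minimum Branch Vertices* (GMBV) *problem*. The input is a graph with $n$ vertices and $m$ edges, whose vertices are divided into $k$ clusters. Among the trees that meet each cluster exactly once, one seeks a tree with the fewest vertices of degree at least three.

The case of singleton clusters is the Minimum Branch Vertices (MBV) problem of Gargano et al. [1], motivated by optical networks. Silvestri et al. [2] found the dimension of its polytope and several facets. For clustered graphs, Fischetti et al. [3] studied the generalized travelling salesman polytope by inserting one vertex at a time, and Feremans et al. [4] studied the generalized spanning tree polytope.

Carrabs et al. [5] introduced the GMBV problem. Their main results, under the assumptions (A1) and (A2) recalled below, are the dimension formula $m+2n-k-1$ [5, Proposition 5.1] and two classes of facets [5, Propositions 5.5 and 5.7]. Their proofs, the only ones we know, rely on three lifting lemmas, on lists of linearly independent solutions, and on a separate analysis of the MBV polytope, part of which is taken from [2].

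We prove the dimension formula in full. The two facet statements cannot be proved as printed, because both have counterexamples. Assuming only part of their hypotheses, we determine exactly when their conclusions hold. For the first class, the outcome is that the third hypothesis of [5, Proposition 5.5] is necessary and sufficient, and must also be imposed on singleton clusters. For the second class, a condition is needed on the incident edges that the inequality omits.

We use the standard method of finding all equations valid on a face (Nemhauser and Wolsey [6]). The insertion of vertices one at a time comes from [3, 5]. The two kinds of trees in Lemma 4.2, and the operation of inserting a vertex with degree two, also occur in [5]. Our dimension proof is thus a dual form of the induction in [5]. The simplification comes from three observations:

- Moving a leaf shows that adjacent edges have equal coefficients. This settles the base cases without any result on the MBV polytope.
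- If the vertex of degree two is inserted *before* the leaf is attached, the dimension argument also works inside the face.
- Three numbers whose pairwise sums vanish are zero. This replaces the search for independent solutions at the vertex of degree two.

Sections 2 and 3 fix the notation and the polytope. Section 4 finds the equations satisfied by all generalized spanning trees. Section 5 derives the dimension and the facets, and Sect. 6 concludes. The counterexamples are in the Appendix. The bounds and subtour inequalities also examined in [5] are not treated here.

## 2 Definition of the Problem and Notation

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges. The set $V$ is partitioned into clusters $V_1,\dots,V_k$, none of which contains an edge. We write $V_{h(v)}$ for the cluster of $v$, and $W$ for the set of vertices that form singleton clusters. For $S\subseteq V$, the number of clusters contained in $S$ is $\mu(S)$. The clusters of $G-S$ are the nonempty sets $V_i\setminus S$.

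A *generalized spanning tree* (*gst*) is a tree in $G$ with exactly one vertex in each cluster. Its *branch vertices* are its vertices of degree at least three, and the GMBV problem is to minimize their number.

We write $N(v)$ for the set of neighbours of $v$, $\delta(v)$ for the set of edges at $v$, and $d(v)=|\delta(v)|$. The set of edges with both ends in $S$ is $E(S)$, and the set of edges from $v$ to $H$ is $E(v:H)$. For a vector $x$, we put $x(A)=\sum_{a\in A}x_a$.

## 3 Mathematical Formulation

Here and in Sect. 5 we assume that $k\ge4$ and that every vertex has degree at least two. This is weaker than the standing assumption of [5], where $k\ge4$ and every vertex has neighbours in three clusters.

The model of [5] minimizes $z(V)$ over binary vectors $x\in\{0,1\}^E$ and $y,z\in\{0,1\}^V$ subject to

$$
\begin{aligned}
x(E)&=k-1, && &&(1)\\
y(V_i)&=1 && (i=1,\dots,k), &&(2)\\
x(E(S))&\le y(S)-1 && (S\subset V,\ |S|\ge2,\ \mu(S)>0), &&(3)\\
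x(\delta(u))-2y_u&\le(d(u)-2)z_u && (u\in V). &&(4)
\end{aligned}
$$

Let $P(G)\subseteq\mathbb R^{m+2n}$ be the convex hull of the feasible vectors.

Taking $S=V_i\cup\{u\}$ in (3) shows that selected edges join selected vertices. Taking unions of clusters, and using (1), excludes cycles. Conversely, every gst satisfies (1)–(3). Hence a binary vector is feasible exactly when $(x,y)$ is the incidence vector of a gst and $z_u=1$ at each of its branch vertices. All other coordinates of $z$ are free.

## 4 Properties of the Clustered Graphs

### 4.1 Generalized Cut Vertices

Following [5], a vertex $p$ is a *generalized cut vertex* if some neighbour of $p$ lies in no gst of $G-V_{h(p)}$. The two assumptions of [5] are:

**(A1)** $G$ has no generalized cut vertex.

**(A2)** There is a chain $G_0\subset G_1\subset\dots\subset G_\ell=G$, with $G_{j-1}=G_j-w_j$, such that $G_0$ has exactly one vertex of each cluster and none of $G_0,\dots,G_{\ell-1}$ has a generalized cut vertex.

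In the notation of [5], $\ell=n-k=t-s$ and $G_{\ell-i}=G[V\setminus S_i]$. Note that every gst of $G_j$ is a gst of $G$.

**Lemma 4.1** *Let $G$ have at least three clusters and no isolated vertex, and let it satisfy (A1) and (A2). Then, for every $j$:*

*(i) whenever $p$ and $q$ are adjacent in $G_j$, some gst of $G_j$ has $p$ as a leaf attached to $q$;*

*(ii) $G_j$ has no isolated vertex.*

*Proof* For (i), add the edge $pq$ to a gst of $G_j-V_{h(p)}$ containing $q$. The resulting tree has at least three vertices, so $q$ has degree at least two in it. Thus no $G_j$ has a vertex of degree one, and deleting $w_j$ never creates an isolated vertex. This gives (ii). □

### 4.2 Weightings

A *weighting* $\varphi$ assigns a real number to each vertex and each edge. It *vanishes on* a subgraph if it is zero on every vertex and edge of that subgraph. The total weight of the vertices and edges of a tree $T$ is $\varphi(T)$. We write a linear equation in $(x,y)$ as

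$$\varphi(x,y):=\sum_{e\in E}\varphi(e)x_e+\sum_{u\in V}\varphi(u)y_u=\varphi_0 ,$$

so that a gst $T$ satisfies it exactly when $\varphi(T)=\varphi_0$.

**Lemma 4.2** *Let $\varphi$ be a weighting of a graph $K$ that vanishes on $K-w$. Suppose that the trees of weight zero in $K$ include, for each neighbour $u$ of $w$, one in which $w$ is a leaf attached to $u$. Suppose that they also include one in which $w$ has degree $d\ge2$. Then $\varphi$ vanishes on $K$.*

*Proof* The first trees give $\varphi(wu)=-\varphi(w)$ for every neighbour $u$. The last one then gives $(1-d)\varphi(w)=0$. □

**Lemma 4.3** *Under the hypotheses of Lemma 4.1, every equation $\varphi(x,y)=\varphi_0$ satisfied by all gsts of $G$ is a linear combination of (1) and (2).*

*Proof* Let $p$ be a vertex of $G_0$. By Lemma 4.1, $G_0-p$ has a spanning tree $R$, and $G_0$ is connected. Adding to $R$ any edge of $G_0$ at $p$ gives a gst, so all these edges have the same weight. By connectivity, all edges of $G_0$ have the same weight.

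After subtracting multiples of (1) and (2), we may therefore assume that $\varphi$ vanishes on $G_0$. Then $\varphi_0=0$. Now apply Lemma 4.2 to $G_1,\dots,G_\ell$ in turn, with $w=w_j$. Lemma 4.1 supplies the required trees, on taking first $p=w_j$ and then $q=w_j$. Hence $\varphi=0$. □

## 5 Polyhedral Analysis

**Proposition 5.1** *If $G$ satisfies (A1) and (A2), then $\dim P(G)=m+2n-k-1$.*

*Proof* Let $\varphi(x,y)+\sum_u\gamma_uz_u=\varphi_0$ hold on $P(G)$. Each vertex $u$ is a leaf of some gst, and for this tree $z_u$ is free. Hence $\gamma_u=0$. By Lemma 4.3, the equation is a combination of (1) and (2). These $k+1$ equations involve disjoint sets of variables, so they are independent. □

Now fix $v\in V$ and a set $H\subseteq N(v)$ that meets exactly $r\ge3$ clusters, and put $D=\delta(v)\setminus E(v:H)$. Consider the inequality

$$x(E(v:H))-2y_v\le(r-2)z_v. \tag{5}$$

This is inequality (13) of [5]. For $H=N(v)$ it is inequality (12) of [5], the subject of Proposition 5.5 there. (The statement of that proposition prints $2$ for $2y_v$.) It is valid because $x(E(v:H))$ is always at most $ry_v$, and is at most $2y_v$ when $z_v=0$.

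Call a gst *thin* if it avoids $v$, or if $v$ has exactly two neighbours in it and both belong to $H$. Call it *full* if it has $r$ edges from $v$ to $H$. A feasible vector satisfies (5) with equality exactly when its tree is thin and $z_v=0$, or its tree is full and $z_v=1$.

**Lemma 5.1** *Let $G$ and $G-v$ satisfy (A1) and (A2), and let $\mu(H)\ge3$. Then:*

*(i) every vertex other than $v$ is a leaf of some thin gst;*

*(ii) every equation $\varphi(x,y)=\varphi_0$ satisfied by all thin gsts is a linear combination of (1), (2), the equations $x_e=0$ for $e\in D$, and*

$$x(E(v:H))-2y_v=0. \tag{6}$$

*Proof* The graph $G-v$ has at least three clusters and no isolated vertex, so Lemmas 4.1 and 4.3 apply to it. For (ii), it suffices to make $\varphi_0=0$ and $\varphi=0$ outside $D$ by subtracting multiples of (1), (2) and (6).

Let $R$ be a tree that avoids $v$ and contains distinct vertices $a,b\in H$. Let $R[a,b]$ be a tree obtained from $R$ by adding $va$ and $vb$ and deleting one edge of the $a$–$b$ path of $R$. We shall use the following fact.

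> (∗) If $\varphi_0=\varphi(v)=0$ and $\varphi$ vanishes on a gst $R$ of $G-V_{h(v)}$, then $\varphi(va)=0$ for all $a\in H\cap V(R)$.

Indeed, $R[a,b]$ is a thin gst, so $\varphi(va)+\varphi(vb)=0$ for all distinct $a,b\in H\cap V(R)$. This set has at least three elements because $\mu(H)\ge3$, and (∗) follows.

*Case $v\notin W$.* Every gst of $G-v$ is a thin gst of $G$, so Lemma 4.1 gives (i). By Lemma 4.3 for $G-v$, we may subtract multiples of (1) and (2) so that $\varphi$ vanishes on $G-v$ and $\varphi_0=0$. Subtracting a multiple of (6) also makes $\varphi(v)=0$. By (A1) for $G$, each $a\in H$ lies in a gst of $G-V_{h(v)}$. Hence (∗) gives $\varphi(va)=0$, which proves (ii).

*Case $v\in W$.* Let $G_0\subset\dots\subset G_\ell=G-v$ be the chain given by (A2) for $G-v$. Let $G_j^+$ consist of $G_j$, the vertex $v$, and the edges from $v$ to $H\cap V(G_j)$. Lemma 4.1(i) has the following analogue.

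> (∗∗) Whenever $p\ne v$ and $q$ are adjacent in $G_j^+$, some thin gst contained in $G_j^+$ has $p$ as a leaf attached to $q$.

To see this, take a gst $R$ of $G_j-V_{h(p)}$, chosen to contain $q$ if $q\ne v$. It exists because $p$ is neither isolated nor a generalized cut vertex in $G_j$. Only one cluster has been removed from $G_j$, so $R$ contains distinct $a,b\in H$. The required tree is $R[a,b]+pq$ if $q\neq v$, and $R+va+vp$ if $q=v$. This proves (∗∗), and hence (i).

We now argue as in Lemma 4.3. For a vertex $p$ of $G_0$, take a spanning tree $R$ of $G_0-p$ and fix one tree $R[a,b]$. Adding to it any edge of $G_0$ at $p$ gives a thin gst, so these edges have the same weight. By connectivity, so do all edges of $G_0$.

Using (1) and (2), make $\varphi$ vanish on $G_0$ and at $v$. Using the equation $x(E(v:H))=2$, which is a combination of (6) and $y_v=1$, also make $\varphi_0=0$. By (∗), $\varphi$ now vanishes on $G_0^+$.

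Finally, apply Lemma 4.2 to $G_1^+,\dots,G_\ell^+$ in turn, with $w=w_j$. The required trees come from (∗∗), first with $p=w_j$, and then with $q=w_j$ and $p$ a neighbour of $w_j$ in $G_j$. Hence $\varphi$ vanishes on $G_\ell^+=(V,E\setminus D)$. □

**Proposition 5.2** *Let $G$ and $G-v$ satisfy (A1) and (A2), and let $\mu(H)\ge3$. Then (5) defines a facet of $P(G)$ if and only if the vectors $(x_e)_{e\in D}$ of the full gsts affinely span $\mathbb R^D$. For $D=\emptyset$, this means that a full gst exists.*

*Proof* Let $F$ be the face defined by (5). By Lemma 5.1(i), $F$ is nonempty, and an equation valid on $F$ involves no $z_u$ with $u\ne v$. By Lemma 5.1(ii), subtracting multiples of (1), (2) and the equality form of (5) reduces any such equation to

$$\sum_{e\in D}c_ex_e+\gamma z_v=0. \tag{7}$$

A combination of these $k+2$ equations has the form (7) only if all its multipliers are zero. To check this, look at an edge not incident with $v$, then at an edge of $E(v:H)$, and then at the variables $y$. Thus the $k+2$ equations are independent and, by Proposition 5.1, $F$ is a facet exactly when no nonzero equation (7) holds on $F$.

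Every equation (7) holds for thin trees with $z_v=0$. So it holds on $F$ exactly when the affine function $\sum_{e\in D}c_ex_e+\gamma$ is zero on all full gsts. This forces $(c,\gamma)=0$ exactly when their vectors affinely span $\mathbb R^D$. □

The criterion has the following combinatorial consequences.

**Proposition 5.3** *Let $G$ and $G-v$ satisfy (A1) and (A2), and let $\mu(H)\ge3$.*

*(i) If $H=N(v)$, then (5) defines a facet if and only if some gst contains $v$ and $r$ vertices of $H$.*

*(ii) For any such $H$, (5) defines a facet if a full gst exists and each $e\in D$ lies on a cycle of the induced graph $G[V(T)]$ for some full gst $T$, which may depend on $e$.*

*(iii) If $H$ is a union of clusters, then (5) defines a facet.*

*Proof* In a connected graph, any set of edges at $v$ extends to a spanning tree. So if a gst contains $v$ and $r$ vertices of $H$, there is a full gst on the same vertices. This gives (i).

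For (ii), both $G[V(T)]$ and $G[V(T)]-e$ are connected. In each of them, extend the set of all edges at $v$ to a spanning tree. The two trees are full, and their vectors in $\mathbb R^D$ differ by the unit vector of $e$. Hence Proposition 5.2 applies.

For (iii), let $u\in N(v)$, and use (A1) to choose a gst $R$ of $G-V_{h(v)}$ containing $u$. It contains $r$ vertices of $H$. So $G[V(R)\cup\{v\}]$ contains a full gst and a cycle through $vu$, and (ii) applies. □

The condition in (i) is hypothesis 3 of [5, Proposition 5.5], which is imposed there only when $v\notin W$. When all clusters are singletons, (iii) gives the MBV facets of [5, Propositions A.2 and A.4].

**Remark 5.1** The proof of Proposition 5.2 uses only that $r\ge3$ is an upper bound on the number of edges from $v$ to $H$ in a gst. Suppose that its hypotheses hold with $H=N(v)$, and let $\Delta$ be the largest degree of $v$ in a gst. Extending the edges at $v$ as above shows that $\Delta\ge3$. Hence $x(\delta(v))-2y_v\le(\Delta-2)z_v$ defines a facet, with no further condition.

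## 6 Conclusions

Under (A1) and (A2), the dimension of the GMBV polytope follows from comparing trees with a prescribed leaf. When $G-v$ also satisfies these assumptions and $\mu(H)\ge3$, the same comparison determines the equations of the face defined by (5). This decides exactly which of these inequalities define facets, for both classes of [5] and for the MBV problem at once.

## Appendix

We show that Propositions 5.5 and 5.7 of [5] fail as printed. Besides the hypotheses of our Proposition 5.2, they assume only the following, where (a) is automatic for $H=N(v)$:

(a) every cluster $V_i$ that meets $H$ satisfies $H\cap V_i=N(v)\cap V_i$;

(b) if $v\notin W$, some gst contains $v$ and $r$ vertices of $H$.

Let $G$ have the eight clusters

$$\{a_1\},\ \{a_2\},\ \{a_3\},\ \{b_1,c_1\},\ \{b_2,c_2\},\ \{b_3,c_3\},\ \{w\},\ C,$$

where $C$ is either $\{v\}$ or $\{v,v'\}$. Join each $a_i$ to every other vertex except $w$, and add the edges $vb_i$ and $wc_i$ for $i=1,2,3$. Every vertex has neighbours in at least three clusters.

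**Proposition A.1** *The graphs $G$ and $G-v$ satisfy (A1) and (A2). In each of the following cases, $\mu(H)=3$ and (a) and (b) hold, but (5) does not define a facet:*

*1. $C=\{v\}$ and $H=N(v)$;*

*2. $C$ is either set and $H=N(v)\setminus\{b_3\}$.*

*Proof* Let $K$ be any induced subgraph containing $w$, all $a_i$ and all $c_i$, and let $pq$ be an edge of $K$. Delete the cluster of $p$ and select $q$. Select one vertex from each other remaining cluster, taking $c_i$ where there is one. At least one $a_i$ and at least one $c_i$ are selected, so the selected vertices induce a connected graph. Thus $K$ has no generalized cut vertex.

This gives (A1) for $G$ and $G-v$. It also gives (A2): delete $b_1,b_2,b_3$, and then $v'$ if its cluster has two vertices. By Lemma 4.1, every vertex lies in a gst, as [5] also requires.

In both cases (a) holds, and the clusters contained in $H$ are the three sets $\{a_i\}$. Since $w$ needs a neighbour, no gst contains all of $b_1,b_2,b_3$.

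In case 1, (b) is vacuous and $r=6$. There is no full gst, so (5) does not define a facet, by Proposition 5.2.

In case 2, $r=5$, and (b) holds because $\{v,a_1,a_2,a_3,b_1,b_2,c_3,w\}$ induces a connected graph. Every full gst contains $b_1$ and $b_2$, so it avoids the edge $vb_3\in D$. By Proposition 5.2, (5) again does not define a facet. □

In both cases, (5) is dominated by the valid inequality $x(\delta(v))-2y_v\le3z_v$. In case 1, the induction of [5] breaks down because deleting a vertex $b_i$ lowers $r$, so the restricted inequality is not the one covered by the induction hypothesis. Case 2 involves the edges of $D$, which do not arise in the proof of [5, Proposition 5.5], to which the proof of [5, Proposition 5.7] refers.
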